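\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\val}{\mathit{val}}

\begin{document}
\title{Mechanism Variables and the Stability of Causation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual reply to a counterexample to the Halpern-Pearl (HP) definition of causality is that the model omits a mechanism, and that the unwanted cause disappears once variables for the mechanism are added. This paper determines when that reply is available. Call a cause \emph{stable} if it survives every way of replacing structural equations by submodels that compute them. It is shown that any causes removed by such a refinement are also removed by one in a simple normal form, and that deciding stability is coNEXP-complete, for both the original and the updated HP definition. The lower bound holds for every definition lying between the modified and the original definition. It is also shown that mechanism variables cannot replace the clause that separates the updated definition from the original one. Things are very different if the extra variables may look anywhere in the model. The accounts of causality that can then be translated into the HP definition in polynomial time are characterized exactly; in particular, the updated definition can be translated into the original one. Even such variables cannot always replace normality. These results answer questions raised by Halpern (2014).
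\end{abstract}

\section{Introduction}

What counts as a cause according to the HP definition (Halpern and Pearl 2001, 2005) depends on which variables are in the model. Halpern (2014) used this to defend the definition. In one purported counterexample after another, he added variables describing the mechanism behind an equation, and the offending cause went away. Once this move is allowed, we need to know when it can be made. Halpern and Hitchcock (2010) ask whether there is a point at which a model has enough variables, and suggest accepting a model if further variables no longer change the verdict. Blanchard and Schaffer (2017) list such stability among the conditions for a model to be apt. But how can we tell whether a verdict is stable?

Halpern studied stability using \emph{conservative extensions}, which preserve all counterfactuals about the old variables. He proved that verdicts can alternate forever along a sequence of such extensions. He also proved that a cause admitted by the original HP definition but rejected by the updated one can always be removed by such an extension. There is, however, a gap between these theorems and his examples. The variables added in the examples open up one equation and describe how its inputs produce its output. The variables added in the theorems may carry information between parts of the model that had no connection. Halpern himself observed that his construction need not give a natural model, and left three matters unsettled. Is there always a natural way to add the variables? Is there a principled way, one that can be automated and does not add too many? And can extra variables always do the work of normality?

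I start with extensions of the kind used in the examples, which I call \emph{refinements}. Each equation is replaced by an arbitrary submodel that has the same inputs and computes the same function. A cause is \emph{stable} if it is a cause in every refinement. As there is no bound on the number of new variables or on their ranges, it is not obvious that stability is decidable. I prove a normal form theorem, which shows that only finitely many refinements need be considered. For binary models and the original definition, it says that one new variable per equation suffices, and that this variable can be taken to be of just the kind used to model preemption.

The main result is that deciding stability is coNEXP-complete, for both the original and the updated definition. By comparison, deciding whether a single event is a cause in a given model is NP-complete or $\Sigma_2^P$-complete, depending on the definition and the ranges (Eiter and Lukasiewicz 2002; Aleksandrowicz et al.\ 2014). So, with no complexity-theoretic assumptions, no criterion in NP or coNP tells us whether further mechanisms could overturn a verdict. The lower bound is not an accident of the HP clauses. It applies to every definition between the modified definition of Halpern (2015) and the original one. I also show that refinements cannot always remove a cause that the updated definition rejects, and that deciding whether they can is NEXP-complete.

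I then drop the restriction to refinements. Now extra variables can be added automatically, and can do far more than reconcile two versions of the HP definition. I give a necessary and sufficient condition for an account of causality to be the HP definition applied to a polynomial-time computable conservative extension, where one extension must serve for all contexts, causes, and effects. The updated definition satisfies the condition. The definition that uses normality does not, and fails on the example that motivated it.

Other authors have responded to instability in different ways. Beckers (2021) proposes notions of equivalence for models that are stricter than conservative extension, and that rule out new ancestral relations among old variables. Gallow (2021) designs a theory whose verdicts are unaffected by the removal of certain variables. I know of no earlier normal form, decision procedure, or lower bound for the stability of HP verdicts under the addition of mechanisms.

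Section~\ref{sec:review} recalls the definitions. Section~\ref{sec:mech} introduces refinements and gives two examples. The normal forms are in Section~\ref{sec:normal} and the main theorem is in Section~\ref{sec:complexity}. Section~\ref{sec:compile} deals with arbitrary conservative extensions, Section~\ref{sec:normality} with normality, and Section~\ref{sec:conc} with what remains open.

\section{Review}\label{sec:review}

\subsection{Causal models}

A \emph{causal model} $M$ has finitely many exogenous variables and a finite set $\V$ of endogenous variables. Each variable $V$ has a finite range $\R(V)$. Each $V\in\V$ has an equation $F_V$, which gives its value as a function of the other variables. The \emph{parents} $\Pa(V)$ of $V$ are the endogenous variables on which $F_V$ depends. All models here are \emph{recursive}: the parent relation is acyclic. A \emph{context} $\vec u$, that is, a setting of the exogenous variables, therefore determines an \emph{actual value} for each variable. A model is \emph{binary} if each endogenous variable has two values.

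A \emph{world} is an assignment of values to $\V$. The intervention $\vec W\gets\vec w$ replaces the equations for $\vec W$ by the constants $\vec w$. If $\varphi$ is a Boolean combination of events $V=v$, then $(M,\vec u)\models[\vec W\gets\vec w]\varphi$ means that $\varphi$ is true in the world that results from this intervention in context $\vec u$.

A model $M'$ is a \emph{conservative extension} of $M$ if it is obtained by adding endogenous variables (the \emph{new} variables), possibly changing the equations of the \emph{old} ones, in such a way that $M$ and $M'$ agree in every context on all formulas $[\vec W\gets\vec w]\varphi$ that mention only old variables. This is equivalent to Halpern's (2014) definition, by his Lemma~4.3.

The following convention saves a good deal of notation. Once a context is fixed, \emph{I rename values so that the actual value of every variable, old or new, is $0$}. I also write $0$ for a tuple of zeros. To \emph{hold} a variable is to set it to $0$. An intervention that only holds variables changes nothing. I abbreviate ``$X=0$ is a cause of $Y=0$'' to ``$X$ is a cause of $Y$''; here $X$ and $Y$ are always distinct.

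When a model is the input or output of an algorithm, its ranges are listed and its equations are given by Boolean circuits.

\subsection{The definitions of causality}

I consider causes that are single events, for which the HP minimality clause is vacuous.

\begin{definition}
Suppose that $(M,\vec u)\models\varphi$. Then $X$ is a \emph{cause of $\varphi$ in $(M,\vec u)$} if there are a set $\vec W\subseteq\V-\{X\}$, a setting $\vec w$, and a value $x'$ such that
\begin{description}
\item[AC2(a).] $(M,\vec u)\models[X\gets x',\vec W\gets\vec w]\neg\varphi$;
\item[AC2(b).] $(M,\vec u)\models[X\gets 0,\vec W'\gets\vec w,\vec Z'\gets 0]\varphi$ for all $\vec W'\subseteq\vec W$ and all $\vec Z'\subseteq\V-(\vec W\cup\{X\})$, where $\vec W'$ gets its values from $\vec w$.
\end{description}
This is the \emph{updated} definition (Halpern and Pearl 2005). The \emph{original} definition (Halpern and Pearl 2001) has instead the weaker clause \textbf{AC2(b$'$)}, which considers only $\vec W'=\vec W$.
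\end{definition}

The triple $(\vec W,\vec w,x')$ is a \emph{witness}. I call the world in AC2(a) its \emph{witness world}, and the worlds in AC2(b) or AC2(b$'$) its \emph{test worlds}.

Say that a set $S$ of variables is \emph{decisive} for $\varphi$ if $\varphi$ can be made false by setting the variables in $S$ to some values and holding some other variables. The empty set is not decisive. The minimal decisive sets are the causes according to the \emph{modified} definition (Halpern 2015), and each member of such a set is \emph{part of a modified cause}. The next lemma is Theorem~2.3 of that paper.

\begin{lemma}\label{lem:part}
If $X$ is part of a modified cause of $\varphi$, then $X$ is a cause of $\varphi$ using AC2(b), and hence also using AC2(b$'$).
\end{lemma}

\begin{proof}
Let $S$ be a minimal decisive set containing $X$. An intervention showing that $S$ is decisive has the form $X\gets x',\vec W\gets\vec w$, and gives AC2(a). In each test world, the variables set to nonzero values all belong to $S-\{X\}$. No subset of $S-\{X\}$ is decisive, so $\varphi$ holds there.
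\end{proof}

\section{Adding Mechanisms}\label{sec:mech}

\subsection{Refinements}

\begin{definition}
A recursive model $M'$, obtained from $M$ by adding endogenous variables, is a \emph{refinement} of $M$ if the new variables can be partitioned into possibly empty sets $\N_V$, one for each old variable $V$, so that the following hold, where $\Pa(V)$ denotes the parents of $V$ in $M$.
\begin{description}
\item[R1.] The equations in $M'$ for $V$ and for the variables in $\N_V$ depend only on the context, $\Pa(V)$, and $\N_V$.
\item[R2.] For each context and each setting of $\Pa(V)$, solving these equations gives $V$ the value that $F_V$ gives it in $M$.
\end{description}
These equations form the \emph{mechanism} for $V$. I say that $X$ is a \emph{stable cause} of $Y$ in $(M,\vec u)$ if it is a cause of $Y$ in $(M',\vec u)$ for every refinement $M'$ of $M$.
\end{definition}

A refinement is a conservative extension. The variables that Halpern (2014) adds to the rock-throwing story, to the examples of Spohn, Weslake, Glymour et al., and Hopkins and Pearl, and to the bogus prevention story all give refinements. The constructions in his Theorems~4.4 and~6.1 in general do not.

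Whenever I describe a refinement, I do so for one context. In all other contexts the new variables can be taken to be constant and the old equations kept.

Fix $\vec u$ and a refinement $M'$. Let $P_V$ be the set of settings of $\Pa(V)$, and regard $F_V$ as a function on $P_V$. For $p\in P_V$, let
\[
G_V(p)=\{v: \text{$V=v$ in $M'$ when $\Pa(V)\gets p$ and some subset of $\N_V$ is held}\}.
\]
Then $F_V(p)\in G_V(p)$ and $G_V(0)=\{0\}$. I often use the following consequence of R1.
\begin{quote}
$(*)$ If an intervention sets no variable in $\N_V\cup\{V\}$ to a nonzero value, and results in $\Pa(V)=p$, then it results in a value of $V$ in $G_V(p)\cup\{0\}$.
\end{quote}

The stability of non-causes is easily disposed of.

\begin{proposition}
With either AC2(b) or AC2(b$'$), $X$ is a cause of $Y$ in $(M',\vec u)$ for some refinement $M'$ of $M$ iff $X$ is an ancestor of $Y$ in $M$.
\end{proposition}

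\begin{proof}
A cause of $Y$ must be an ancestor of $Y$, and a refinement creates no ancestral relations among old variables. For the converse, give each $V$ that has parents a binary variable $N_V$, which is $1$ iff $\Pa(V)\ne0$. Let $V$ take a nonzero value if $\Pa(V)\neq0$ and $N_V=0$, and follow $F_V$ otherwise. If we change $X$ and hold every $N_V$, all old descendants of $X$ change. So $\{X\}$ is decisive, and Lemma~\ref{lem:part} applies.
\end{proof}

\subsection{Two examples}

The stability of causes is more delicate, because a mechanism that destroys one witness may create another.

\begin{example}\label{ex:pump}
When a flood alarm sounds ($X=1$), the main pump starts ($B=X$). A backup pump starts if the alarm sounds and the main pump does not run ($P=X\land\neg B$). A fuse blows if both pumps run ($A=B\land P$). In fact there is no alarm, and all four variables are $0$. The set $\{X\}$ is not decisive for $A=0$, since no holding of variables gets both pumps to run.

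Nevertheless, $X$ is a stable cause of $A$. Take any refinement, and consider the input $p$ to the fuse where $B=0$ and $P=1$. If $1\notin G_A(p)$, use the contingency $P\gets1$. With $X\gets1$ the fuse blows. In each test world, $(*)$ gives $B=0$ and then $A=0$. If instead $1\in G_A(p)$, set $X$ to $1$ and hold $B$. This produces the input $p$, and holding suitable variables in $\N_A$ makes $A=1$. So $\{X\}$ has become decisive. Either way, $X$ is a cause under both definitions.
\end{example}

Halpern (2014, Theorem~4.4) showed that if $X$ is a cause of $Y$ using AC2(b$'$) but not using AC2(b), then there is a conservative extension where it is not a cause even using AC2(b$'$). This is false for refinements.

\begin{example}\label{ex:lamp}
Add to Example~\ref{ex:pump} a lamp that shows whether the backup pump is running ($L=P$). An engineer is called if the fuse blows, or if the main pump or the lamp is on without an alarm:
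\[
Y=A\lor(\neg X\land(B\lor L)).
\]
When $X=0$, setting any one of $B$, $P$, $L$, or $A$ to $1$ makes $Y=1$. So a witness satisfying AC2(b) can only hold variables. But then $X\gets1$ leaves $A=0$ and $Y=0$. Thus $X$ is not a cause of $Y$ using AC2(b).

Using AC2(b$'$), however, $X$ is a stable cause of $Y$. If $1\in G_A(p)$, then $\{X\}$ is decisive, as before. If $1\notin G_A(p)$, use the contingency $P\gets1,L\gets0$. With $X\gets1$ we get $A=Y=1$. In every test world all parents of $Y$ are $0$, so $Y=0$ by $(*)$.
\end{example}

\section{Which Mechanisms Do We Need?}\label{sec:normal}

Fix $(M,\vec u)$ and an old variable $V$. Write $F$ for $F_V$ and $p$ for the current value of $\Pa(V)$, and take $\R(V)=\{0,\dots,r-1\}$. Here are three kinds of mechanism for $V$.

\begin{itemize}
\item A \emph{neutralizer}, for $r=2$, is given by a function $G:P_V\to\{0,1\}$ with $G\ge F$ and $G(0)=0$. It has one new binary variable $N$, with $N=G(p)\land\neg F(p)$ and $V=G(p)\land\neg N$.

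\item A \emph{cascade} is given by functions $\sigma_0,\dots,\sigma_k:P_V\to\R(V)$ with $\sigma_k=F$, $\sigma_j(0)=0$ for all $j$, and $k\le r|P_V|$. It has new variables $N_1,\dots,N_k$ with range $P_V$. Writing $N_0$ for $p$, their equations are $N_j=N_{j-1}$. If $j$ is the largest index with $N_j\ne0$, then $V=\sigma_j(N_j)$. If there is no such index, $V=0$.

\item A \emph{fan} is given by sets $G(p)\subseteq\R(V)$ with $F(p)\in G(p)$ and $G(0)=\{0\}$. It has new variables $N_0,\dots,N_{3r}$ with range $P_V$, where $N_0=p$ and each of the \emph{copies} $N_1,\dots,N_{3r}$ equals $N_0$. Let $d$ be the number of copies with value $0$, and $e$ the number with a value outside $\{0,N_0\}$. Then
\[
V=\begin{cases}
e\bmod r&\text{if $e>0$,}\\
d\bmod r&\text{if $e=0$, $d>0$, and $d\bmod r\in G(N_0)$,}\\
F(N_0)&\text{otherwise.}
\end{cases}
\]
\end{itemize}

All three satisfy R1 and R2. Neutralizers are familiar. In the rock-throwing story, the bottle survives iff neither Suzy nor Billy throws. If $G$ says that Suzy does not throw, then $N$ says that Billy's rock hits. In the bogus prevention story of Section~\ref{sec:normality}, if $G$ says that there is poison in the coffee, then $N$ says that the poison is neutralized.

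\begin{theorem}\label{thm:normal}
Let $M'$ be a refinement of $M$ and let $\vec u$ be a context. In each of the following cases there is a refinement $M''$ of $M$, of the stated form, such that for all old variables $X$ and all formulas $\varphi$ in the old variables, if $X$ is not a cause of $\varphi$ in $(M',\vec u)$, then it is not a cause of $\varphi$ in $(M'',\vec u)$.
\begin{itemize}
\item[(a)] Using AC2(b), every mechanism in $M''$ is a fan.
\item[(b)] Using AC2(b$'$), every mechanism in $M''$ is a cascade.
\item[(c)] Using AC2(b$'$), if $M$ is binary, every mechanism in $M''$ is a neutralizer.
\end{itemize}
\end{theorem}

The proof compares mechanisms one at a time. A \emph{local setting} at $V$ is an intervention $f$ on some of the variables in $\N_V\cup\{V\}$. Let $\val(f,p)$ be the value of $V$ under $f$ when $\Pa(V)=p$. A \emph{test} of $f$ is obtained by holding some variables in $\N_V\cup\{V\}$ that $f$ does not set and, if we are using AC2(b), dropping some of the assignments in $f$. Let
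\[
O_f(p)=\{\val(f',p): f'\text{ is a test of }f\}.
\]
Say that a local setting $g$ at $V$ in $M'$ \emph{matches} a local setting $f$ at $V$ in $M''$ \emph{at $q\in P_V$} if
\[
\val(g,q)=\val(f,q)\qquad\text{and}\qquad O_g(p)\subseteq O_f(p)\ \text{ for all }p\in P_V.
\]

\begin{lemma}\label{lem:match}
Suppose that, for all $V$ and all $q\in P_V$, every local setting at $V$ in $M''$ is matched at $q$ by one in $M'$. If $X$ and $\varphi$ involve only old variables and $X$ is a cause of $\varphi$ in $(M'',\vec u)$, then $X$ is a cause of $\varphi$ in $(M',\vec u)$.
\end{lemma}

\begin{proof}
Since $X$ is set in all the worlds in AC2, the variables in $\N_X$ are irrelevant. So a witness in $M''$ amounts to a value $x'$ and a local setting $f_V$ for each old $V\ne X$. Tests at different variables are chosen independently. Hence, by induction along the graph of $M$, the restrictions of the test worlds to the old variables are exactly the assignments $s$ such that
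\begin{equation}\label{eq:tests}
s(X)=0\quad\text{and}\quad s(V)\in O_{f_V}\bigl(s(\Pa(V))\bigr)\ \text{ for all }V\ne X.
\end{equation}
Let $q_V$ be the value of $\Pa(V)$ in the witness world, and let $g_V$ match $f_V$ at $q_V$. Use $x'$ and the settings $g_V$ in $M'$. By induction again, the old variables have the same values in the two witness worlds, so AC2(a) holds. By (\ref{eq:tests}) and its analogue for $M'$, every test world in $M'$ agrees on the old variables with a test world in $M''$, and so satisfies $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Fix $V$. In each case I choose the mechanism for $V$ in $M''$. Then, given a local setting $f$ of that mechanism and $q\in P_V$, I find a matching $g$ in $M'$. By Lemma~\ref{lem:match}, this suffices. Let $v=\val(f,q)$.

For (a), use the fan given by the sets $G_V(p)$ of $M'$. Let $t$ be the number of copies that $f$ sets to nonzero values. Note that a test may leave any variable free, and may hold any variable that $f$ does not set to a nonzero value. In particular, $F(p)\in O_f(p)$ for all $p$. Note also that if $f$ sets $V$ or $N_0$, then $\val(f,\cdot)$ is constant, so $v\in O_f(p)$ for all $p$.

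First suppose that $t\le2r$. A test can hold any number of copies from $1$ to $r$ and leave everything else free. So $G_V(p)\subseteq O_f(p)$ for all $p$. There are two cases.
\begin{itemize}
\item Suppose that $f$ sets neither $V$ nor $N_0$, and that $e=0$ under $f$ on input $q$. Then $v\in G_V(q)$. Let $g$ hold a subset of $\N_V$ that yields $v$ on input $q$. Then $O_g(p)\subseteq G_V(p)\cup\{0\}\subseteq O_f(p)$, since a test of $f$ can hold $V$.
\item Otherwise, I claim that $v\in O_f(p)$ for all $p$. This has been noted if $f$ sets $V$ or $N_0$. If it sets neither, then $e>0$, and the $e$ copies with values outside $\{0,q\}$ are set by $f$. The test that keeps just these assignments and holds $N_0$ yields $e\bmod r=v$ on every input. This proves the claim. Now let $g$ be $V\gets v$. Then $O_g(p)=\{v\}\cup G_V(p)\subseteq O_f(p)$.
\end{itemize}

Next suppose that $t>2r$. With at most one exception, each $p\in P_V$ differs from at least $r$ of the $t$ nonzero values assigned to copies; two exceptions would force $t\le2r-2$. Let $p_0$ be the exception, or any tuple if there is none. For $p\ne p_0$, keeping from $1$ to $r$ of the assignments that differ from $p$, and nothing else, shows that $O_f(p)=\R(V)$. Moreover, $v\in O_f(p_0)$. This has been noted if $f$ sets $V$ or $N_0$; otherwise, holding $N_0$ and keeping from $1$ to $r$ of the $t$ assignments yields every value. Let $g$ set $V$ to $v$, and set every variable of $M'$ in $\N_V$ to the value that it takes, with no intervention, on input $p_0$. On input $p_0$ it makes no difference which of the latter assignments are dropped, and no variable remains to be held. So $O_g(p_0)=\{v,F(p_0)\}\subseteq O_f(p_0)$, and $g$ matches $f$.

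For (b), list the subsets of $\N_V$ in $M'$ as $H_0,\dots,H_m$ in order of nonincreasing size, and let $\rho_i(p)=\val(H_i\gets0,p)$. Then $\rho_m=F$, and every superset of $H_i$ has index at most $i$. Retain $\rho_m$, and retain each $\rho_i$ for which there is a $p$ with $\rho_i(p)\notin\{\rho_h(p):h<i\}$. At most $r|P_V|+1$ functions are retained. In order, they form the cascade $\sigma_0,\dots,\sigma_k$. If $\sigma_j$ is the retained function $\rho_i$, then by construction
\begin{equation}\label{eq:cascade}
\{\rho_0(p),\dots,\rho_i(p)\}=\{\sigma_0(p),\dots,\sigma_j(p)\}\quad\text{for all }p.
\end{equation}
If $f$ sets $V$, or sets some $N_j$ to a nonzero value, then $\val(f,\cdot)$ is constant, and $V\gets v$ matches $f$. Otherwise $f$ only holds some of $N_1,\dots,N_k$. Let $N_{j+1}$ be the first one held, taking $j=k$ if $f$ is empty. Then
\begin{equation}\label{eq:options}
\val(f,p)=\sigma_j(p)\quad\text{and}\quad O_f(p)=\{0,\sigma_0(p),\dots,\sigma_j(p)\}.
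\end{equation}
Let $g$ be $H_i\gets0$, where $\sigma_j$ is the retained function $\rho_i$. A test of $g$ either holds $V$ or holds exactly some superset of $H_i$. So $g$ matches $f$, by (\ref{eq:cascade}).

For (c), use the neutralizer with $G(p)=\max G_V(p)$. If $f$ sets $V$, or sets $N$ to $1$, then $\val(f,\cdot)$ is constant and $V\gets v$ matches $f$. Otherwise $v$ is $F(q)$ or $G(q)$, so $v\in G_V(q)$, and $O_f(p)=\{0,G(p)\}=G_V(p)\cup\{0\}$. Holding a subset of $\N_V$ that yields $v$ on input $q$ gives a match.
\end{proof}

In case (c), stability can be characterized without mentioning new variables at all. Say that a model is \emph{more fragile} than the binary model $M$ (in context $\vec u$) if it is obtained by replacing each $F_V$ by a function $G\ge F_V$ on $P_V$ with $G(0)=0$. Such a model has the same actual world, and every input that disturbed $V$ before still does.

\begin{corollary}
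If $M$ is binary then, using AC2(b$'$), $X$ is a stable cause of $Y$ in $(M,\vec u)$ iff $X$ is a cause of $Y$ in every model more fragile than $M$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:normal}(c), it is enough to show that the equations $V=G(p)$ give the same causes as the neutralizers for the same functions $G$. Lemma~\ref{lem:match} applies in both directions, since its proof uses only R1 and the fact that the actual values agree. A local setting with constant value $v$ is matched on either side by $V\gets v$. The empty setting of $V=G(p)$ and the setting $N\gets0$ of the neutralizer match each other. The empty setting of the neutralizer is matched at $q$ by the empty setting if $F(q)=G(q)$, and by $V\gets0$ otherwise.
\end{proof}

\section{The Complexity of Stability}\label{sec:complexity}

\begin{theorem}\label{thm:main}
Deciding whether $X$ is a stable cause of $Y$ in $(M,\vec u)$ is coNEXP-complete, using either AC2(b) or AC2(b$'$). The lower bound holds for binary $M$. Moreover, it holds for every notion of cause that is implied by being part of a modified cause and that implies being a cause using AC2(b$'$).
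\end{theorem}

\subsection{The upper bound}

By Theorem~\ref{thm:normal}, if some refinement removes the cause, then so does one made of fans (for AC2(b)) or cascades (for AC2(b$'$)). The parent sets can be computed in exponential time. The fans or cascades are then described by tables of exponential size, which a nondeterministic machine can guess. It remains to check in exponential time that $X$ is not a cause.

A refinement by fans has polynomially many variables, whose values have polynomial length, so we can run through all witnesses and all test worlds. A cascade may have exponentially many variables. But the proof of Theorem~\ref{thm:normal}(b) shows that each of its local settings is matched, in the cascade itself, by the empty setting, by some $N_j\gets0$, or by some $V\gets v$. By the proof of Lemma~\ref{lem:match}, we need consider only witnesses built from these. There are exponentially many, and each can be checked in exponential time using (\ref{eq:tests}) and (\ref{eq:options}). So instability is in NEXP.

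\subsection{The lower bound}

A \emph{dependency quantified Boolean formula} $\Phi$ consists of a propositional formula $\psi(z_1,\dots,z_n,t_1,\dots,t_k)$ and sets $\Delta_1,\dots,\Delta_k\subseteq\{1,\dots,n\}$. It is \emph{true} if there are functions $\tau_i:\{0,1\}^n\to\{0,1\}$, with $\tau_i$ depending only on the coordinates in $\Delta_i$, such that $\psi(z,\tau_1(z),\dots,\tau_k(z))$ holds for all $z$. Deciding truth is NEXP-complete (Peterson, Reif, and Azhar 2001; see also Chen et al.\ 2022). By adding a dummy $z$-variable, we may assume that no $\Delta_i$ is empty. By conjoining a fresh $t$-variable to $\psi$, we may assume that $k\ge1$ and that $\psi$ is false when all the $t_i$ are $0$.

Let $c_i(z)$ be the string consisting of the bits of $z$ in $\Delta_i$, followed by their complements. Call the strings of this form \emph{$i$-codewords}. They are nonzero, and none lies coordinatewise below another.

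The idea comes from Example~\ref{ex:pump}. There the modeler had to decide whether to put $1$ in $G_A(p)$, and each choice left a different witness available. I now give her one such decision for each codeword, so that her decisions define functions $\tau_i$. A witness will be able to look up one value of each $\tau_i$, and will succeed if these values falsify $\psi$.

The binary model $M_\Phi$ has a single context and the following variables. Below, $i$ ranges over $1,\dots,k$, and $C_i$, $D_i$, $K_i$, and $T_i$ are vectors of $2|\Delta_i|$ variables each.
\begin{itemize}
\item $X$ has no parents and has value $0$.
\item The \emph{controls} are a vector $Q$ of $n$ variables, the variables in $D_i$, $K_i$, and $T_i$, and a variable $J_i$ for each $i$. Each control has the equation that makes it equal to $X$.
\item $C_i=D_i$, coordinatewise.
\item $A_i=1$ iff $K_i=C_i$ and this string is an $i$-codeword.
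\item $E_i=1$ iff $J_i=1$ and $T_i=C_i$.
\item $Y$ depends on $X$ and on the \emph{visible} variables, which are the controls, the $A_i$, and the $E_i$. It does not read the $C_i$.
\end{itemize}
In a world where $Q=z$, say that
\begin{quote}
$i$ \emph{answers $0$} if $A_i=1$, $K_i=c_i(z)$, and $D_i=0$;\\
$i$ \emph{answers $1$} if $A_i=E_i=1$, $K_i=0$, and $T_i=c_i(z)$.
\end{quote}
If $X=0$, then $Y=1$ iff some visible variable is $1$. If $X=1$, then $Y=1$ iff at least one of the following holds.
\begin{description}
\item[Y1.] For some $i$, $E_i=1$ and $J_i=0$.
\item[Y2.] For some $i$, $A_i=E_i=1$, $K_i=0$, and $T_i$ is not an $i$-codeword.
\item[Y3.] Each $i$ gives an answer $t_i$, and $\psi(Q,t_1,\dots,t_k)$ is false.
\end{description}
All actual values are $0$, and $M_\Phi$ can be constructed in polynomial time. In view of Lemma~\ref{lem:part}, the next lemma completes the proof of Theorem~\ref{thm:main}.

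\begin{lemma}\label{lem:hard}
\begin{itemize}
\item[(a)] If $\Phi$ is false, then $X$ is part of a modified cause of $Y=0$ in every refinement of $M_\Phi$.
\item[(b)] If $\Phi$ is true, then there is a refinement of $M_\Phi$ in which $X$ is not a cause of $Y$ using AC2(b$'$).
\end{itemize}
\end{lemma}

\begin{proof}
For (a), fix a refinement. After setting $X$ to $1$, we can give the controls any values we like, by holding those that are to be $0$. In what follows, all controls not mentioned are held. There are three cases.

\emph{Case 1: for some $i$ and $c$, $1\in G_{E_i}(J_i=0,T_i=0,C_i=c)$.} Set $X$ to $1$, arrange that $D_i=c$, and hold variables in $\N_{E_i}$ so that $E_i=1$. Then Y1 holds, so $\{X\}$ is decisive.

\emph{Case 2: for some $i$ and some $c$ that is not an $i$-codeword, $1\in G_{A_i}(K_i=0,C_i=c)$.} Set $X$ to $1$, arrange that $D_i=T_i=c$ and $J_i=1$, and hold variables in $\N_{A_i}$ so that $A_i=1$. Then Y2 holds, and again $\{X\}$ is decisive.

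\emph{Case 3: neither of the above.} Define $\tau_i(z)=1$ iff $1\in G_{A_i}(K_i=0,C_i=c_i(z))$. This function depends only on the coordinates in $\Delta_i$. As $\Phi$ is false, there is a $z$ such that $\psi(z,\tau_1(z),\dots,\tau_k(z))$ is false. Set $X$ to $1$, arrange that $Q=z$, and treat each $i$ as follows.
\begin{itemize}
\item If $\tau_i(z)=1$, arrange that $D_i=T_i=c_i(z)$ and $J_i=1$, and hold variables in $\N_{A_i}$ so that $A_i=1$.
\item If $\tau_i(z)=0$, arrange that $K_i=c_i(z)$, and set to $1$ the variables of $C_i$ at the positions where $c_i(z)$ is $1$.
\end{itemize}
Each $i$ now answers $\tau_i(z)$, so Y3 holds and $Y=1$. Thus the set $S$, consisting of $X$ and the variables of the $C_i$ that were set to $1$, is decisive.

I claim that no subset of $S-\{X\}$ is decisive. Set such a subset in any way, and hold any other variables. By $(*)$, $X$ and all the controls are $0$. Likewise $C_i=0$ if $\tau_i(z)=1$, while $C_i\le c_i(z)$ if $\tau_i(z)=0$. Since Case~1 does not apply, $E_i=0$. If $C_i$ is not an $i$-codeword, then $A_i=0$ because Case~2 does not apply. If it is, then $C_i=c_i(z)$ and $\tau_i(z)=0$, so $A_i=0$ by the definition of $\tau_i$. All the parents of $Y$ are therefore $0$, and $Y=0$. This proves the claim, and it follows that a minimal decisive subset of $S$ contains $X$.

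For (b), let $\tau_1,\dots,\tau_k$ show that $\Phi$ is true. Call an input to $A_i$ \emph{marked} if $K_i=0$ and $C_i=c_i(z)$ for some $z$ with $\tau_i(z)=1$. Give $A_i$ the neutralizer whose function $G$ is $1$ on the marked inputs and equals $F_{A_i}$ elsewhere, and call its new variable $N_i$. Leave the other equations alone.

Suppose that $(\vec W,\vec w,x')$ is a witness in this refinement. Necessarily $x'=1$ and $Y\notin\vec W$. Let $s$ be the witness world, and let $s_0$ be the test world in which nothing outside $\vec W\cup\{X\}$ is held. Since $X=Y=0$ in $s_0$, all visible variables are $0$ there. Hence a visible variable that is $1$ in $s$ is not in $\vec W$, and obeys its equation.

It follows that Y1 fails in $s$. It also follows that if $A_i=E_i=1$ and $K_i=0$ in $s$, then $T_i=C_i$ and the input to $A_i$ is marked. So Y2 fails in $s$, and $i$ can answer $1$ only if $\tau_i(z)=1$, where $z$ is the value of $Q$ in $s$. As $Y=1$ in $s$, Y3 must hold. The answers therefore differ from $\tau_1(z),\dots,\tau_k(z)$, so some $i$ answers $0$ although $\tau_i(z)=1$.

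For this $i$, we have $A_i=1$ and $K_i=c_i(z)\neq0$ in $s$. So $A_i\notin\vec W$, and in $s$ we have $N_i=0$ and $C_i=c_i(z)$. Since $D_i=0$ in both $s$ and $s_0$, we also have $C_i=c_i(z)$ in $s_0$. But $K_i=0$ in $s_0$, so the input to $A_i$ there is marked. Either $N_i$ is in $\vec W$ with value $0$, or a test may hold it. In both cases there is a test world with $A_i=1$, and hence $Y=1$. This contradicts AC2(b$'$).
\end{proof}

\begin{corollary}
With either AC2(b) or AC2(b$'$):
\begin{itemize}
\item[(a)] Stability is in neither NP nor coNP. It is not in PSPACE unless $\mathrm{NEXP}=\mathrm{PSPACE}$.
\item[(b)] Unless $\mathrm{NEXP}=\Sigma_3^P$, no polynomial bounds the description length of the smallest refinement that removes an unstable cause.
\end{itemize}
\end{corollary}

\begin{proof}
If stability were in NP or coNP, it would be in EXP, so NEXP would be closed under complement and equal to NP. This contradicts the nondeterministic time hierarchy theorem. The claim about PSPACE is immediate. Given a polynomial bound, we could decide instability by guessing a model, and then using a $\Sigma_2^P$ oracle to check that it is a refinement in which $X$ is not a cause.
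\end{proof}

So, although few new variables are needed for binary models, their equations may have to be very complicated.

\subsection{Can mechanisms replace AC2(b)?}

Example~\ref{ex:lamp} shows that they sometimes cannot. It is also as hard as it could be to tell when they can.

\begin{theorem}
Given a binary model in which $X$ is a cause of $Y$ using AC2(b$'$) but not using AC2(b), it is NEXP-complete to decide whether there is a refinement in which $X$ is not a cause of $Y$ using AC2(b$'$).
\end{theorem}

\begin{proof}
Membership in NEXP follows from Theorem~\ref{thm:main}. For hardness, obtain $M_\Phi^+$ from $M_\Phi$ by adding vectors $C_i'=C_i$ and counting them as visible. They affect $Y$ only when $X=0$.

The proof of Lemma~\ref{lem:hard}(b) applies to $M_\Phi^+$ unchanged, as do Cases~1 and~2 of part (a). In Case~3, take the intervention described there, and hold all the $C_i'$ as well. This gives AC2(a). The computation in the claim shows that $Y=0$ in every test world for AC2(b$'$), since the $C_i'$ remain held. Thus some refinement removes the cause iff $\Phi$ is true. Case~3 also applies to $M_\Phi^+$ itself, whether or not $\Phi$ is true, because there every $\tau_i$ is $0$. So $X$ is a cause of $Y$ in $M_\Phi^+$ using AC2(b$'$).

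Finally, $X$ is not a cause of $Y$ in $M_\Phi^+$ using AC2(b). When $X=0$, setting any single other variable to $1$ makes $Y=1$, so a witness can only hold variables. In its witness world, $E_i=1$ then implies $J_i=1$, and $A_i=1$ implies $0\ne K_i=C_i\le D_i$. So Y1 and Y2 fail and no $i$ gives an answer. Hence AC2(a) fails.
\end{proof}

\section{Adding Variables Automatically}\label{sec:compile}

I now allow arbitrary conservative extensions. Halpern's construction for removing AC2(b) deals with one context, one cause, and one effect, and may add a variable for each of exponentially many witnesses. Here I ask for one extension, computed in polynomial time, that gets all the verdicts right. The verdicts may come from any account of causality.

An \emph{instance} $I$ consists of a model $M$, a strict partial order $\prec$ on $\V$ such that each equation reads only earlier variables, and possibly further data, such as a normality ordering. I assume that each variable of $M$ has at least two values. An \emph{account} $\D$ is defined on a polynomial-time recognizable set of instances. It assigns to each instance $I$, context $\vec u$, and variable $Y$ a set $\D(I,\vec u,Y)$ of predecessors of $Y$. These are the variables whose actual values it regards as causes of the actual value of $Y$.

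\begin{definition}
A \emph{translation} of $\D$ is a polynomial-time algorithm that, given $I$, outputs a conservative extension $M'$ of $M$ such that, for all $\vec u$ and all distinct old variables $X$ and $Y$,
\[
\text{$X$ is a cause of $Y$ in $(M',\vec u)$}\quad\text{iff}\quad X\in\D(I,\vec u,Y).
\]
A \emph{core} for $\D$ assigns to each $(I,\vec u,Y)$ a family $\K(I,\vec u,Y)$ of nonempty sets of predecessors of $Y$, such that
\begin{itemize}
\item every set of predecessors of $Y$ that is decisive for $Y=0$ in $(M,\vec u)$ is in the family; and
\item every minimal member of the family is a subset of $\D(I,\vec u,Y)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:compile}
The following are equivalent.
\begin{itemize}
\item[(a)] $\D$ has a translation using AC2(b).
\item[(b)] $\D$ has a translation using AC2(b$'$).
\item[(c)] The relation $X\in\D(I,\vec u,Y)$ is in $\Sigma_2^P$, and $\D$ has a core for which the relation $S\in\K(I,\vec u,Y)$ is in NP.
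\end{itemize}
When they hold, a single translation works for both definitions, and its new variables have at most three values.
\end{theorem}

The construction borrows two devices. One is Halpern's (2014) new variable that cannot usefully be put in $\vec W$. The other is Eiter and Lukasiewicz's (2002) use of a third value to turn the tests in AC2(b$'$) into a universal quantifier. The difficulty is to destroy all unwanted witnesses at once without creating others, for the same effect or for a later one.

\begin{proof}
Suppose that (a) or (b) holds. To decide whether $X\in\D(I,\vec u,Y)$, compute $M'$, guess a witness, and check all its test worlds. This is a $\Sigma_2^P$ procedure. Let $\K(I,\vec u,Y)$ consist of the sets of predecessors of $Y$ that are decisive in $(M',\vec u)$. Membership is in NP. The first condition on a core holds because $M'$ is conservative, and the second by Lemma~\ref{lem:part}.

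Now assume (c), and fix $I$. There is a polynomial-time predicate $\theta$ such that $X\in\D(I,\vec u,Y)$ iff $\exists\alpha\,\forall\beta\;\theta(\vec u,X,Y,\alpha,\beta)$, where $\alpha$ and $\beta$ are bit strings of fixed polynomial lengths. A \emph{certificate for $S$ at $Y$} is a bit string consisting of the prefix $01$, the characteristic vector of $S$, and an NP proof that $S\in\K(I,\vec u,Y)$. By padding, certificates and the strings $\beta$ all have the same length $m$. The equations of $M'$ can compute the actual values in $(M,\vec u)$ from $\vec u$. So I continue to write $0$ for the actual value of an old variable, and I write $1$ for the first of its other values.

\emph{The new variables.} There are binary \emph{claim variables}, each with the constant equation $0$. They \emph{display the claim} $(X,Y,\alpha)$, where $X\prec Y$, if their values are a fixed-length code for this triple followed by its complement. Also, for each pair $X\prec Y$, there is a \emph{channel} $(X,Y)$, which is a vector of $m$ variables with range $\{0,1,2\}$. The equation for each of them gives the value
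\[
\begin{cases}
2&\text{if $X\ne0$,}\\
1&\text{if $X=0$, and either a claim is displayed or some old $V\prec Y$ is nonzero,}\\
0&\text{otherwise.}
\end{cases}
\]
A channel variable is \emph{high} or \emph{low} in a world if its value is above or below what its equation gives. A channel $(X,V)$ is \emph{upstream} of $Y$ if $V\preceq Y$.

\emph{The old variables.} If a claim $(X,Y,\alpha)$ is displayed, then the equation of each old variable other than $Y$ gives $0$. The equation for $Y$ gives $0$ or $1$, as follows. If $X\ne0$, then $Y=1$ iff channel $(X,Y)$ consists of $2$s. If $X=0$, then $Y=0$ iff channel $(X,Y)$ is a bit string $\beta$ such that $\theta(\vec u,X,Y,\alpha,\beta)$.

If no claim is displayed, the equations are defined by induction on $\prec$. Call an old variable a \emph{source} in a world if its value is nonzero and differs from what its equation in $M'$ gives. The equation for $Y$ uses the first of these rules that applies.
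\begin{enumerate}
\item If some upstream channel variable is high, then $Y=1$.
\item If no upstream channel variable is low, then $Y$ follows $F_Y$.
\item Otherwise, $Y=1$ if the following all hold, and $Y=0$ if not:
\begin{itemize}
\item[(i)] every upstream channel $(X',V)$ with $X'\ne0$ consists of $2$s;
\item[(ii)] no channel $(X',Y)$ consists of $0$s;
\item[(iii)] some channel $(X',Y)$ is a certificate at $Y$ for a set of sources.
\end{itemize}
\end{enumerate}
The model $M'$ is recursive. Its equations can be evaluated in polynomial time, by finding the sources in the order $\prec$. If no new variable is set, rule~2 always applies. So $M'$ is a conservative extension of $M$, and all new variables have actual value $0$.

\emph{If $X\in\D(I,\vec u,Y)$, then $X$ is a cause of $Y$ using AC2(b).} Choose $\alpha$ such that $\theta$ holds for all $\beta$. Let the contingency set to $1$ just the claim variables that must be $1$ to display $(X,Y,\alpha)$. With $X\gets1$ we get $Y=1$. In a test world that keeps the whole contingency, channel $(X,Y)$ is a bit string, so $Y=0$. In any other test world no claim is displayed, and all variables except claim variables have their actual values.

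\emph{If $X\notin\D(I,\vec u,Y)$, then $X$ is not a cause of $Y$ using AC2(b$'$).} We may assume that $X\prec Y$, as otherwise $X$ is not an ancestor of $Y$ in $M'$. Let $(\vec W,\vec w,x')$ satisfy AC2(a), with witness world $s$. I find a test world where $Y\ne0$. This is trivial unless $x'\ne0$ and $Y\notin\vec W$. The claim variables have the same values in all test worlds as in $s$.

Suppose that a claim is displayed. Since $Y\ne0$ in $s$, it has the form $(X',Y,\alpha)$. If $X'\ne X$, then $X$ has no influence on $X'$, on channel $(X',Y)$, or on $Y$, and we are done. If $X'=X$, then channel $(X,Y)$ consists of $2$s in $s$. If one of its variables is in $\vec W$, then the channel is not a bit string when $X\gets0$, so $Y=1$. If none is, a test can write any $\beta$ on the channel, and some $\beta$ falsifies $\theta$.

Suppose then that no claim is displayed. Let $s_0$ be the test world that holds every old variable outside $\vec W$ whose value in $s$ is $0$. Every old variable that is nonzero in $s_0$ is nonzero in $s$. So no channel equation gives a larger value in $s_0$ than in $s$. If rule~1 applies to $Y$ in $s$, then the high variable is in $\vec W$ and is still high in $s_0$, and we are done.

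Otherwise, I claim that (i) and (ii) hold in $s$, and that some $S\in\K(I,\vec u,Y)$ consists of sources in $s$. This is immediate if rule~3 applies. If rule~2 applies, then all upstream channels obey their equations, which gives (i) and, as $X\neq0$, also (ii). Rule~2 then applies to every $V\preceq Y$. Let $S$ be the set of sources preceding $Y$. In $M$, set $S$ to its values in $s$, and hold the predecessors of $Y$ that are $0$ in $s$. By induction on $\prec$, every $V\preceq Y$ gets its value in $s$. So $S$ is decisive in $M$, and belongs to $\K(I,\vec u,Y)$. This proves the claim.

Passing to a subset, take $S$ to be minimal in $\K(I,\vec u,Y)$. Then $S\subseteq\D(I,\vec u,Y)$, so $X\notin S$. A source must have been set by the intervention, so $S$ is a nonempty subset of $\vec W$.

By (i), all the upstream channels $(X,V)$ consist of $2$s in $s$. If one of their variables is in $\vec W$, it is high in $s_0$, and we are done. So assume that none is. Form the test world $s_1$ by holding the same old variables as for $s_0$, together with
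\begin{itemize}
\item every variable in the channels $(X,V)$ with $X\prec V\prec Y$; and
\item the variables in channel $(X,Y)$ at the positions where a fixed certificate for $S$ at $Y$ has a $0$.
\end{itemize}
In $s_1$ we have $X=0$, and the members of $S$ are nonzero, so channel $(X,Y)$ spells out the certificate. If some channel variable upstream of $Y$ is high in $s_1$, we are done, so assume that none is. The first bit of the certificate is low, so rule~3 applies. I check its three conditions.

For (i), if $X'\ne0$ in $s_1$, then $X'\ne X$ and $X'\ne0$ in $s$. Each variable in an upstream channel $(X',V)$ thus either is in $\vec W$ with value $2$, or follows its equation and has value $2$. For (ii), channel $(X,Y)$ contains a $1$. In any other channel $(X',Y)$, the variables outside $\vec W$ have positive values. So if this channel consisted of $0$s in $s_1$, it would do so in $s$, where (ii) holds.

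For (iii), we must show that each $V\in S$ is still a source. If $X\not\prec V$, then everything that the equation for $V$ reads has the same value in $s_1$ as in $s$. If $X\prec V$, then channel $(X,V)$ consists of $0$s in $s_1$. If rule~3 applies to $V$, it gives $0$, because (ii) fails for $V$. If rule~2 applies, then channel $(X,V)$ is not low, so all predecessors of $V$ are $0$ and $F_V$ gives $0$. As $V$ is set to a nonzero value, it is a source in both cases. So $Y=1$ in $s_1$, as required.

Since AC2(b) implies AC2(b$'$), this is a translation for both definitions.
\end{proof}

\begin{corollary}\label{cor:auto}
There is a polynomial-time algorithm that, given $M$, outputs a conservative extension $M'$ such that, for all contexts $\vec u$ and all distinct old $X$ and $Y$, $X$ is a cause of $Y$ in $(M',\vec u)$ using AC2(b$'$) iff it is a cause of $Y$ in $(M,\vec u)$ using AC2(b). The new variables need at most three values. Unless $\mathrm{NP}=\mathrm{coNP}$, they cannot all be binary.
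\end{corollary}

\begin{proof}
Causality using AC2(b) is in $\Sigma_2^P$, and by Lemma~\ref{lem:part} the decisive sets form a core. So Theorem~\ref{thm:compile} applies.

For the last claim, let $\chi(V_1,\dots,V_n)$ be a propositional formula that is true at $0$. Consider the binary model where $X,V_1,\dots,V_n$ have no parents and have value $0$, and
\[
Y=(\neg X\land\neg\chi)\lor(X\land V_1\land\dots\land V_n).
\]
A witness must set every $V_j$ to $1$, so $X$ is a cause of $Y$ using AC2(b) iff $\chi$ is a tautology. But causality using AC2(b$'$) in binary models is in NP (Eiter and Lukasiewicz 2002). A binary translation would thus put the tautology problem in NP.
\end{proof}

The same core works for every account in $\Sigma_2^P$ that accepts all parts of modified causes. Each such account is therefore the HP definition, applied to a model that is easy to compute from the given one.

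\section{Normality}\label{sec:normality}

An \emph{extended} causal model has a preorder on worlds, read as ``at least as normal as''. The extended HP definition requires, in addition, that the witness world be at least as normal as the actual world (Halpern and Hitchcock 2015). Halpern (2014, Section~5) asked whether extra variables can always make this requirement unnecessary. Applying Theorem~\ref{thm:compile} to a single instance tells us exactly when they can.

\begin{corollary}\label{cor:normality}
Let $M$ be an extended causal model. The following are equivalent.
\begin{itemize}
\item[(a)] There is a conservative extension $M'$, with no normality ordering, such that for all $\vec u$ and all distinct old $X$ and $Y$, $X$ is a cause of $Y$ in $(M',\vec u)$ iff it is a cause of $Y$ in $(M,\vec u)$ by the extended definition.
\item[(b)] For all $\vec u$ and $Y$, every set of ancestors of $Y$ that is decisive for $Y=0$ in $(M,\vec u)$ contains a cause of $Y$ by the extended definition.
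\end{itemize}
\end{corollary}

\begin{proof}
A set that is decisive in $M$ is decisive in $M'$. It therefore has a nonempty subset that is minimal decisive in $M'$, and the members of that subset are causes by Lemma~\ref{lem:part}. So (a) implies (b). Given (b), take $\prec$ to be the ancestor relation. The decisive sets of ancestors, together with the singletons of the extended causes, form a core. For a single instance the relations in Theorem~\ref{thm:compile}(c) are finite, so the complexity conditions hold trivially.
\end{proof}

The condition fails in the standard example.

\begin{example}
In the bogus prevention story (Hiddleston 2005; Hitchcock 2007), an assassin decides against poisoning a cup of coffee, a bodyguard adds an antidote anyway, and the drinker lives. With the usual names for the values, $A=1$ says that no poison is added, $B=1$ says that the antidote is added, and survival is given by $\mathit{VS}=A\lor B$. The only possible witness world has $A=B=\mathit{VS}=0$. If this world is not at least as normal as the actual one, then the extended definition says that neither $A=1$ nor $B=1$ is a cause of survival.

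But $\{A,B\}$ is decisive. So in \emph{every} conservative extension, at least one of $A=1$ and $B=1$ is a cause. Adding a variable for the neutralization of the poison, as Halpern and Hitchcock (2015) and Blanchard and Schaffer (2017) do, removes the bodyguard as a cause and leaves the assassin. No choice of variables removes both.
\end{example}

The proof of Corollary~\ref{cor:normality} uses nothing about the extended definition beyond its list of verdicts. Apply it to the list that accepts every ancestor as a cause, except for one $X$ in the case of one $Y$ and $\vec u$. This shows that $X$ is a cause of $Y$ in all conservative extensions iff $\{X\}$ is decisive. Stability under arbitrary conservative extensions is thus in NP, and so is provably easier than stability under refinements. Example~\ref{ex:pump} is a small case where the two differ.

\section{Conclusions}\label{sec:conc}

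What can be achieved by adding variables depends on what the new variables are allowed to see. If they can see everything earlier in the model, then the choice among a wide range of definitions can be moved into the model automatically. For such definitions, the mere existence of an extension in which the HP definition gives the same answers says little in favor of either. If the new variables must describe mechanisms, the definitions really differ, and AC2(b) cannot be given up. There is then a definite answer to whether a model has enough variables to support a causal claim, and the answer can be computed. But no efficiently checkable rule of good modeling gives it in all cases.

Several questions remain. The lower bound uses equations with many inputs. If the number of parents and the ranges are bounded, the normal forms have polynomial size, so stability is in $\Pi_3^P$; I have not determined its exact complexity in that case. For being part of a modified cause, I have proved only the lower bound. Finally, the translations in Section~\ref{sec:compile} are for effects of the form $Y=y$, and it would be useful to know which accounts can be translated when effects are arbitrary Boolean combinations.

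\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aleksandrowicz, G., H. Chockler, J.~Y. Halpern, and A. Ivrii (2014). The computational complexity of structure-based causality. arXiv:1412.3076.
\item Beckers, S. (2021). Equivalent causal models. In \emph{Proc.\ AAAI 2021}. arXiv:2012.05603.
\item Blanchard, T. and J. Schaffer (2017). Cause without default. In H. Beebee, C. Hitchcock, and H. Price (Eds.), \emph{Making a Difference}. Oxford University Press.
\item Chen, F.-H., S.-C. Huang, Y.-C. Lu, and T. Tan (2022). Reducing NEXP-complete problems to DQBF. In \emph{Proc.\ FMCAD 2022}.
\item Eiter, T. and T. Lukasiewicz (2002). Complexity results for structure-based causality. \emph{Artificial Intelligence 142}(1), 53--89.
\item Gallow, J.~D. (2021). A model-invariant theory of causation. \emph{Philosophical Review 130}(1), 45--96.
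\item Halpern, J.~Y. (2014). Appropriate causal models and the stability of causation. arXiv:1412.3518.
\item Halpern, J.~Y. (2015). A modification of the Halpern-Pearl definition of causality. In \emph{Proc.\ IJCAI 2015}. arXiv:1505.00162.
\item Halpern, J.~Y. and C. Hitchcock (2010). Actual causation and the art of modeling. arXiv:1106.2652.
\item Halpern, J.~Y. and C. Hitchcock (2015). Graded causation and defaults. \emph{British Journal for the Philosophy of Science 66}(2), 413--457.
\item Halpern, J.~Y. and J. Pearl (2001). Causes and explanations: A structural-model approach. Part I: Causes. In \emph{Proc.\ UAI 2001}, 194--202.
\item Halpern, J.~Y. and J. Pearl (2005). Causes and explanations: A structural-model approach. Part I: Causes. \emph{British Journal for the Philosophy of Science 56}(4), 843--887.
\item Hiddleston, E. (2005). Causal powers. \emph{British Journal for the Philosophy of Science 56}(1), 27--59.
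\item Hitchcock, C. (2007). Prevention, preemption, and the principle of sufficient reason. \emph{Philosophical Review 116}(4), 495--532.
\item Peterson, G., J. Reif, and S. Azhar (2001). Lower bounds for multiplayer noncooperative games of incomplete information. \emph{Computers and Mathematics with Applications 41}(7--8), 957--992.
\end{list}

\end{document}
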